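\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{claim}{Claim}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\hG}{\widehat{G}}

\title{Long-branch attraction is unavoidable in two-step species tree estimation: gene tree accuracy versus statistical consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Summary methods build a species tree from gene trees that are estimated one locus at a time. Roch, Nute and Warnow showed that these methods can be positively misleading when loci have bounded length and gene trees are estimated by maximum likelihood. It is natural to hope that a better gene tree estimator would remove the problem. We prove an impossibility theorem that applies to \emph{every} estimator. For any fixed locus length, either the estimator makes ASTRAL positively misleading, or it recovers on average at most a fraction $1/3+O(n^{-1/2})$ of the quartets of every $n$-taxon gene tree whose terminal branch lengths are bounded below. A random guess recovers $1/3$. The conflict begins at five taxa, however long the loci are: an estimator that makes ASTRAL or ASTRID consistent must become unreliable on every internal branch as soon as one taxon is saturated. Conversely, in the symmetric two-state model with a fixed number of taxa and long enough loci, we construct an estimator that makes ASTRAL consistent on all species trees and is accurate on any prescribed compact range of positive branch lengths.
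\end{abstract}

\section*{Introduction}

Different regions of a genome can have different histories, and species tree estimation has to allow for this. Under the multispecies coalescent (MSC), the usual approach has two steps. A gene tree is estimated from each locus, and the gene trees are combined by a summary method such as ASTRAL \cite{astral} or ASTRID \cite{astrid}. Both methods are statistically consistent when given true gene trees \cite{astral,ustar}.

Recombination-free loci are short, so the relevant limit is one in which the number of loci grows while their length $L$ stays fixed \cite{rw}. Roch, Nute and Warnow \cite{rnw} proved that summary methods fail in this limit. For each $L$ they found a four-taxon tree on which long-branch attraction \cite{fels} makes a wrong topology the most probable maximum likelihood gene tree.

Their theorem concerns one gene tree estimator, and there are good reasons to think that another could do better. On four taxa, Lake's invariants \cite{lake,sv} and Markov invariants \cite{sumner} give statistics whose expectations favor the true tree whatever the terminal branch lengths. The long-branch bias of likelihood-based methods has been analyzed, and corrections have been proposed \cite{susko,suskoroger}. Several methods that bypass gene trees are consistent for bounded $L$ under suitable models \cite{metal,logdet,caster}. In practice, poorly supported branches are contracted \cite{astral3} and unreliable genes are filtered \cite{molloy}. This raises the question of whether the inconsistency belongs to maximum likelihood or to the two-step approach itself.

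We show that it cannot be removed by changing the estimator, except at a severe cost in gene tree accuracy. The estimator may be randomized, may know the substitution model, and may use unlimited computation. Our results are as follows.
\begin{itemize}
\item For fixed $L$ and many taxa, an estimator that makes ASTRAL consistent is asymptotically no better than a random tree at recovering quartets.
\item For every $L$ and five or more taxa, an estimator that makes ASTRAL or ASTRID consistent cannot tolerate a single saturated sequence.
\item For a fixed number of taxa and large $L$, in the two-state model, an estimator that makes ASTRAL consistent can be accurate away from saturation. So some hypothesis like those above is needed.
\end{itemize}

The proofs use several earlier ideas. \v{S}tefankovi\v{c} and Vigoda \cite{sv} observed that a valid linear test on four taxa must be neutral on star trees, and Susko \cite{susko} measures bias at star trees. Random sequences have long served as a model of distant outgroups \cite{wheeler}. Our main inequality concerns a tree version of Lehmann's two-sample statistic \cite{lehmann}. The conclusion is similar in spirit to the axiomatic limitations on supertree methods of Steel, Dress and B\"ocker \cite{sdb}, but the obstruction here is statistical, and to our knowledge it is new.

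\section*{Two-step estimation under the MSC}

Let $X$ be a set of $n\ge5$ taxa. A \emph{model gene tree} $(T,\Lambda)$ is an unrooted binary tree on $X$ with branch lengths $\lambda_e\in[0,\infty]$. We write $\lambda_x$ for the length of the terminal branch of taxon $x$, and $T-R$ for the tree induced on $X\setminus R$.

Fix an irreducible reversible rate matrix $Q$ on a finite alphabet. Each of the $L$ sites independently draws a rate $r$ from a fixed distribution with finite support in $[0,\infty)$. It then evolves from stationarity with transition matrices $M_r(\lambda)=e^{r\lambda Q}$, where $M_r(\infty)$ denotes the limit. This includes the Cavender--Farris--Neyman (CFN) model, the Jukes--Cantor model, and the GTR model with invariable sites and discrete gamma rates. The law of the alignment is $P_{T,\Lambda}$, and we use the same notation for non-binary trees.

Under the MSC, one lineage is sampled from each species, and each pair of lineages in branch $e$ of a rooted binary species tree coalesces at rate $2/\theta_e$. Branch lengths are positive, finite, and in substitution units. No clock is assumed. The $m$ loci have independent gene trees and independent alignments.

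\paragraph{Estimators and summary methods}
A \emph{gene tree estimator} $\Phi$ is any rule, possibly randomized, that maps the alignment of one locus to a binary tree $\hG$ on $X$. A summary method returns a binary tree $T$ maximizing $\sum_{j=1}^m\mathrm{sc}(\hG_j,T)$. We consider the exact versions of two methods.
\begin{itemize}
\item For ASTRAL, $\mathrm{sc}(G,T)$ is the number of quartets on which $G$ and $T$ agree.
\item For ASTRID with the balanced minimum evolution criterion \cite{pauplin,dg}, $\mathrm{sc}(G,T)=-\sum_{\{a,b\}}2^{1-d_T(a,b)}d_G(a,b)$, where $d$ counts edges on paths.
\end{itemize}

For ASTRAL, requiring binary output loses no generality. An unresolved tree can be refined uniformly at random at each polytomy, which adds the same constant to the expected score of every candidate. A discarded gene can be treated as a star tree, and a gene with weight $w\in[0,1]$ can be kept with probability $w$. Our results on ASTRAL therefore cover contraction, filtering and weighting based on a locus's own alignment, with unresolved quartets counted as one third correct. They also cover bootstrap and posterior samples.

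Call a tree \emph{nearly binary} if one internal vertex has degree four and the others have degree three. Such a tree has three resolutions. We say that a pipeline \emph{has a Felsenstein zone} if some nearly binary tree $U$ has the following property.
\begin{itemize}
\item For almost every choice of positive branch lengths on $U$, one of its resolutions, rooted on a terminal branch, is a species tree on which the probability of returning the true unrooted topology tends to $0$ as $m\to\infty$, provided first the new branch and then the $\theta_e$ are taken small enough.
\end{itemize}
In particular, such a pipeline is positively misleading on species trees whose branches are all as short as we like.

To measure saturation, let $\omega(\lambda)$ be the largest $\omega\le1$ such that $M_r(\lambda)\ge\omega M_r(\infty)$ entrywise for every possible rate $r$. This function is nondecreasing, positive for $\lambda>0$, and tends to $\omega(\infty)=1$. In the CFN model, where a branch changes state with probability $(1-e^{-2\lambda})/2$, it is $1-e^{-2\lambda}$. Put
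\[
\delta_x=\omega(\lambda_x)^L,\qquad \kappa=\sum_{x\in X}\delta_x .
\]

\paragraph{Inconsistency on many taxa}
The \emph{quartet accuracy} of $\Phi$ on $(T,\Lambda)$ is the expected fraction of quartets on which $\hG$ agrees with $T$. An edge of $T$ is \emph{recovered} if $\hG$ has an edge inducing the same split.

\begin{thm}[Consistency of ASTRAL forces uninformative gene trees]\label{thm:many}
There is an absolute constant $C$ such that the following holds for all $n\ge5$, all $L\ge1$ and every gene tree estimator $\Phi$. Either $\Phi$ followed by ASTRAL has a Felsenstein zone, or on every model gene tree with $\kappa>0$:
\begin{enumerate}
\item[(a)] the quartet accuracy of $\Phi$ is at most $\frac13+C/\sqrt\kappa$;
\item[(b)] each internal edge, with $s$ taxa on its smaller side, is recovered with probability at most
\[
\min\left\{\frac13+\frac2\kappa,\ \frac C\kappa+\frac Cs\right\}.
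\]
\end{enumerate}
\end{thm}

If all terminal branches have length at least $f>0$, then $\kappa\ge n\,\omega(f)^L$. For fixed $L$ and $f$, the bound in (a) is then $1/3+O(n^{-1/2})$, uniformly over estimators, topologies and internal branch lengths. It still tends to $1/3$ when $L\le c\log n$, for a constant $c>0$ depending on $f$ and the model.

The loss is not caused by a lack of information in the data. Take a CFN tree with terminal branches of length $0.01$ and a central edge of length $1$ separating two equal halves, each of diameter at most $0.1$. Group together the taxa that differ from the first taxon at fewer than $L/4$ sites. Each taxon is then assigned to the wrong half with probability exponentially small in $L$, uniformly in $n$. For large fixed $L$, this gives quartet accuracy bounded away from $1/3$.

\paragraph{Inconsistency from one long branch}
The next two theorems do not need many taxa. An edge of $T-c$ is recovered if $\hG-c$ contains its split, so the estimator is not penalized for misplacing $c$.

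\begin{thm}[One long branch: ASTRAL]\label{thm:one}
Let $n\ge5$ and $L\ge1$, and let $\Phi$ be any gene tree estimator. Either $\Phi$ followed by ASTRAL has a Felsenstein zone, or on every model gene tree and for every taxon $c$, each internal edge of $T-c$ is recovered with probability at most $1-\delta_c/3$. When $\lambda_c=\infty$, this bound is $2/3$.
\end{thm}

A \emph{coin-flip leaf} of a rooted binary tree is the leaf reached by descending from the root with a fair coin toss at each vertex.

\begin{thm}[One long branch: ASTRID]\label{thm:astrid}
Let $n\ge5$ and $L\ge1$, and let $\Phi$ be any gene tree estimator. Either $\Phi$ followed by ASTRID has a Felsenstein zone, or the following holds on every model gene tree with $\lambda_c=\infty$. Let $e$ be an internal edge of $T-c$, with subtrees $A,B$ at one end and $Y,Z$ at the other. Let $a,b,y,z$ be independent coin-flip leaves of these subtrees, and let $\ell$ be the number of edges on their quartet's internal path in $\hG$. Then
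\[
\E\big[\ell\,\mathbf 1\{\hG\text{ displays }ab|yz\}\big]=\tfrac13\,\E[\ell].
\]
In particular, $e$ is recovered with probability at most $(n-3)/(n-1)$, which is $1/2$ for five taxa.
\end{thm}

Without invariable sites, $\lambda_c=\infty$ means that the sequence of $c$ is independent noise. So an estimator that still reconstructs even one tree reliably after a random sequence is appended to the alignment makes both methods positively misleading.

The results can also be stated with no reference to species trees.

\begin{cor}[Long-branch attraction for arbitrary estimators]\label{cor:lba}
Suppose that $\Phi$ exceeds one of the accuracy bounds of Theorem~\ref{thm:many} or Theorem~\ref{thm:one} on some model gene tree. Then for every $\epsilon>0$ there are a model gene tree with all lengths in $(0,\epsilon)$ and a quartet on which $\hG$ displays a particular wrong topology with strictly higher probability than the true one.
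\end{cor}

\paragraph{An estimator that makes ASTRAL consistent}
These bounds have force only when there are many taxa or a long branch. The next theorem shows that some such condition is necessary.

\begin{thm}[Consistency with accuracy on a bounded range]\label{thm:pos}
Consider the CFN model with a single rate. For every $n\ge5$, $0<f<g<\infty$ and $\epsilon>0$, and all sufficiently large $L$, there is a gene tree estimator $\Phi$ such that:
\begin{enumerate}
\item[(a)] $\Phi$ followed by ASTRAL is statistically consistent on every species tree;
\item[(b)] $\hG=T$ with probability at least $1-\epsilon$ on every model gene tree with all lengths in $[f,g]$.
\end{enumerate}
\end{thm}

\section*{Theoretical framework}

As in \cite{rnw}, the negative results are proved for loci that share one gene tree and are then carried to the MSC by continuity.

\paragraph{Setting for analysis}
Fix an estimator and a summary method. For an alignment law $P$, let
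\[
S_P(T')=\E_P\,\mathrm{sc}(\hG,T')
\]
be the expected score of a candidate tree $T'$. It is linear in $P$. We call $\Phi$ \emph{impartial} if, for every nearly binary $U$ and all lengths $\Lambda$ in $[0,\infty]$, the three resolutions of $U$ have equal expected scores under $P_{U,\Lambda}$.

\paragraph{Basic claims}
Theorems~\ref{thm:many}--\ref{thm:astrid} follow at once from three claims.

\begin{claim}[Impartiality is necessary]\label{cl:zone}
If $\Phi$ is not impartial, then the pipeline has a Felsenstein zone.
\end{claim}

\begin{claim}[Impartial estimators: one long branch]\label{cl:one}
If $\Phi$ is impartial for ASTRAL, it satisfies the second alternative of Theorem~\ref{thm:one}. If it is impartial for ASTRID, it satisfies the second alternative of Theorem~\ref{thm:astrid}.
\end{claim}

\begin{claim}[Impartial estimators: many taxa]\label{cl:many}
If $\Phi$ is impartial for ASTRAL, it satisfies (a) and (b) of Theorem~\ref{thm:many}.
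\end{claim}

\paragraph{Analysis of one long branch}
The obstruction can be seen on five taxa. Suppose that $c$ is saturated and that the estimator always finds the true quartet $ab|yz$ on the other taxa. The data do not depend on where $c$ belongs, so impartiality makes all its placements tie. For ASTRAL, the tie at the vertex joining $a$ and $b$ requires the estimator to attach $c$ to each of their terminal branches with probability $1/3$. The tie at the other vertex requires the same for $y$ and $z$. These four probabilities add up to more than one.

In general, given a topology $T$, call a set $R\subseteq X$ \emph{free for $P$} if $S_P$ is constant on the binary trees $T'$ with $T'-R=T-R$. Subsets of free sets are free. Our first key lemma says that even a tree with no long branch is a mixture of laws with free taxa.

\begin{lem}[Hidden free taxa]\label{lem:free}
Let $\Phi$ be impartial and let $(T,\Lambda)$ be a model gene tree. Let the random set $R$ contain each taxon $x$ independently with probability $\delta_x$. There are probability laws $P^R$ on alignments such that $P_{T,\Lambda}=\E[P^R]$ and $R$ is free for $P^R$.
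\end{lem}

We write $\Prob[ab|cd]$ for the probability that $\hG$ displays $ab|cd$.

\begin{lem}[Quartets containing free taxa]\label{lem:ties}
Let the summary method be ASTRAL and let the alignment have law $P$.
\begin{enumerate}
\item[(a)] Suppose $\{c\}$ is free. Choose $a,b,v$ independently and uniformly from the three subtrees at an internal vertex of $T-c$. Then each topology on $\{c,a,b,v\}$ has probability $1/3$.
\item[(b)] Suppose $\{c,c'\}$ is free, with $c\ne c'$, and let $A|B$ be a split of $T$. Put $A'=A\setminus\{c,c'\}$ and $B'=B\setminus\{c,c'\}$. Then
\[
\sum_{x\ne y}\Big(\Prob[cc'|xy]-\frac13\Big)=0
\]
when $(x,y)$ ranges over any one of $A'\times A'$, $A'\times B'$ and $B'\times B'$.
\end{enumerate}
\end{lem}

\paragraph{Analysis of many taxa}
Lemma~\ref{lem:ties}(b) concerns only quartets with two free taxa, which may be a tiny fraction of all quartets. Informally, it says that each side of a true split is spread through $\hG$ in the same way as the free taxa. We need to deduce that the two sides are spread in the same way as each other.

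For a binary tree $G$ and distinct taxa, let $K_G(a,b;c,d)$ be the indicator that $G$ displays $ab|cd$. If some taxon occurs at least three times among the arguments, set $K_G=1/3$. In the remaining cases some taxon occurs exactly twice. Set $K_G=1$ if its two occurrences are on the same side of the semicolon, and $K_G=0$ otherwise. Let $K=\E K_{\hG}$, extended multilinearly to signed measures on $X$. For probability measures $\mu,\nu$, define
\[
\Delta(\mu,\nu)=K(\mu,\mu;\nu,\nu)-\tfrac13 .
\]

\begin{lem}[Comparison through a reference measure]\label{lem:comp}
For any random binary tree $\hG$ and any probability measures $\mu,\mu',\nu$ on $X$:
\begin{enumerate}
\item[(a)] $\Delta(\mu,\mu')\ge0$;
\item[(b)] if $|K(\alpha,\alpha';\nu,\nu)-\frac13|\le\epsilon$ for all $\alpha,\alpha'\in\{\mu,\mu'\}$, then $\Delta(\mu,\mu')\le64\epsilon$.
\end{enumerate}
\end{lem}

We apply this with $\nu$ uniform on the free taxa and $\mu,\mu'$ uniform on the two sides of a true split. We then cover most quartets of $T$ using $O(\sqrt\kappa)$ splits. Full proofs are in the Appendix.

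\section*{Discussion}

The obstruction comes from asking each locus for a single tree on all the taxa. Quartets can be scored without bias one at a time, as CASTER does \cite{caster}. A tree, however, cannot be confident about most taxa and also neutral, in the sense ASTRAL requires, about the position of another. Contracting weak branches does not avoid this, and neither does discarding whole genes. The estimator of Theorem~\ref{thm:pos} pays the price directly: when any branch is saturated, it returns a uniformly random tree.

Several approaches fall outside the theorems. These include deleting individual taxa from a gene tree, weighting the quartets of a gene differently \cite{wastral}, sharing information between loci before estimating gene trees, and assuming a molecular clock. Our results also start at five taxa, so they complement the four-taxon theorem of \cite{rnw} and do not contain it.

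The bounds do not say how wide the Felsenstein zone is. For an accurate estimator it may be narrow when $L$ is large. Theorem~\ref{thm:many} is asymptotic: for moderate branch lengths it requires $n$ exponential in $L$, and its constants are not optimized. Theorems~\ref{thm:one} and~\ref{thm:astrid} have no such restriction. Finally, Theorem~\ref{thm:pos} is an existence result and gives no useful bound on $L$. Theorem~\ref{thm:many} shows that $L$ must grow at least logarithmically in $n$ there, for any fixed $\epsilon<1$. The true rate remains open.

\section*{Conclusion}

With loci of bounded length, the inconsistency of ASTRAL and ASTRID is not specific to maximum likelihood. It affects every gene tree estimator that stays reliable in the presence of one saturated sequence. For ASTRAL, it also affects every estimator whose quartet accuracy stays above chance by a fixed margin on large trees with terminal branches bounded below. A pipeline that needs both reliable gene trees and a consistency guarantee must therefore change what a locus reports, or how the reports are combined.

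\appendix

\section{Proofs of the main results}

\subsection*{Key lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:free}]
\emph{Step 1: if $\lambda_x=\infty$ for all $x\in R$, then $R$ is free for $P_{T,\Lambda}$.}
We may assume that there is a taxon $x_0\notin R$, because freeness of $X$ and of $X\setminus\{x_0\}$ are the same condition.

At a site of positive rate, the taxa of $R$ have independent stationary states, independent of the other taxa. At a site of rate zero, all taxa agree. Hence the law of the alignment depends only on the metric tree induced on $X\setminus R$.

Let $T'-R=T-R$ and $x\in R$. Obtain $T''$ by moving $x$ from its edge of $T'-x$ to an adjacent edge. Then $T'$ and $T''$ are resolutions of the nearly binary tree $U$ in which $x$ is attached to the vertex shared by these edges. Since $U-R=T-R$, we can give $U$ lengths that induce the same metric tree on $X\setminus R$ as $\Lambda$, and that are infinite on the terminal branches of $R$. The resulting law is $P_{T,\Lambda}$. By impartiality, $T'$ and $T''$ have equal expected scores under this law.

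These moves connect all trees $T'$ with $T'-R=T-R$. Indeed, take the taxa of $R$ in a fixed order and move each in turn until it is the sister of $x_0$. The final tree does not depend on $T'$.

\emph{Step 2: the mixture.}
Condition on the site rates $r_1,\dots,r_L$. The sequence of $x$ is generated from the sequence at its neighbor by the stochastic matrix $N_x=\bigotimes_iM_{r_i}(\lambda_x)$. Put $N_\infty=\bigotimes_iM_{r_i}(\infty)$. Then $N_x\ge\delta_xN_\infty$ entrywise. If $\delta_x=1$, then $N_x=N_\infty$ and $x$ always belongs to $R$. Otherwise,
\begin{equation}\label{eq:res}
N_x'=\frac{N_x-\delta_xN_\infty}{1-\delta_x}
\end{equation}
is a stochastic matrix.

Define $P^R$ by generating the rates and internal sequences as usual, and then using $N_\infty$ for $x\in R$ and $N'_x$ for $x\notin R$. This is a probability law, and $P_{T,\Lambda}=\E[P^R]$.

The coefficients in \eqref{eq:res} do not depend on the rates. Expanding therefore writes $P^R$ as a signed linear combination of the laws $P_{T,\Lambda^{R'}}$ with $R'\supseteq R$, where $\Lambda^{R'}$ makes the terminal branches of $R'$ infinite. By Step 1, $R$ is free for each of these laws. Freeness is a system of homogeneous linear equations in the law, so $R$ is free for $P^R$.
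\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ties}]
The three resolutions of a nearly binary tree differ only on quartets with one taxon in each of the four subtrees at its degree-four vertex. If their expected ASTRAL scores are equal, each of the three pairings therefore has average probability $1/3$ over these quartets.

(a) Apply this observation with $c$ attached to the given vertex of $T-c$.

(b) Let $T_0=T-\{c,c'\}$. For disjoint sets $Y,Z$ of its leaves, put
\[
\beta(Y,Z)=\sum_{y\in Y,\,z\in Z}\Big(\Prob[cc'|yz]-\frac13\Big).
\]
Attach both $c$ and $c'$ to the midpoint of an edge of $T_0$ with split $Y|Z$. The observation gives $\beta(Y,Z)=0$.

Now let $Y_1,Y_2,Y_3$ be the subtrees at an internal vertex of $T_0$. Its three edges give $\beta(Y_i,Y_j)+\beta(Y_i,Y_k)=0$ whenever $\{i,j,k\}=\{1,2,3\}$. Since $\beta$ is symmetric, all three values $\beta(Y_i,Y_j)$ vanish.

The pairs of distinct taxa on one side of an edge can be grouped by their most recent common ancestor in that subtree. Each group contributes a term $\beta(Y_i,Y_j)=0$. This proves the statement when $A'$ and $B'$ are nonempty, since $A'|B'$ is then a split of $T_0$. If one of them is empty, the only nonempty sum is over all pairs of leaves of $T_0$. Decomposing it along any edge of $T_0$ shows that it also vanishes.
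\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:comp}]
We first record three properties of $K$. It suffices to check them for a fixed tree $G$.
\begin{enumerate}
\item[(i)] $K$ is symmetric within each pair of arguments and under exchange of the two pairs.
\item[(ii)] $K(a,b;c,d)+K(a,c;b,d)+K(a,d;b,c)=1$. For signed measures, the right side becomes the product of the four total masses.
\item[(iii)] For all taxa $c,d$, the matrix $\big(K(a,b;c,d)\big)_{a,b\in X}$ is positive semidefinite.
\end{enumerate}
The first two are immediate. For (iii), suppose $c\ne d$. For $a,b\notin\{c,d\}$, the entry is the indicator that $a$ and $b$ lie in the same subtree hanging from the path between $c$ and $d$. The rows of $c$ and $d$ are zero except for a diagonal entry $1/3$. So the matrix is block diagonal with constant positive blocks. If $c=d$, the matrix is obtained by repeating the first row and column of
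\[
\begin{pmatrix}1&1/3\\1/3&1/3\end{pmatrix},
\]
which is positive definite.

(a) Let $\rho,\nu$ be any probability measures and $\varphi=\rho-\nu$. By (i) and (ii), $K(\rho,\rho;\rho,\rho)=K(\rho,\nu;\rho,\rho)=1/3$. Hence $K(\varphi,\varphi;\rho,\rho)=\Delta(\rho,\nu)$. Also $K(\varphi,\varphi;\varphi,\alpha)=0$ for every $\alpha$, because $\varphi$ has mass zero. It follows that
\begin{equation}\label{eq:leh}
\Delta(\rho,\nu)=K(\varphi,\varphi;\alpha,\alpha')
\end{equation}
for all convex combinations $\alpha,\alpha'$ of $\rho$ and $\nu$. This is nonnegative by (iii).

(b) Take $\rho=(\mu+\mu')/2$, $\varphi=\rho-\nu$ and $\psi=\mu-\mu'$, and set
\[
x=K(\psi,\psi;\rho,\rho),\qquad y=K(\psi,\psi;\nu,\rho),\qquad z=K(\psi,\psi;\nu,\nu).
\]
These numbers are nonnegative, and $x=\Delta(\mu,\mu')$ by \eqref{eq:leh}. The hypothesis gives $z\le4\epsilon$ and $\Delta(\rho,\nu)\le\epsilon$.

Let $\alpha\in\{\nu,\rho\}$. By (i) and (ii), $K(\psi,\psi;\varphi,\alpha)=-2K(\varphi,\psi;\alpha,\psi)$. We have $|\psi|\le2\rho$ pointwise. Apply the Cauchy--Schwarz inequality first to the matrices in (iii) and then to the sum:
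\begin{align*}
|K(\psi,\psi;\varphi,\alpha)|
&\le4\sum_{c,d}\alpha(c)\rho(d)\sqrt{K(\varphi,\varphi;c,d)\,K(\psi,\psi;c,d)}\\
&\le4\sqrt{K(\varphi,\varphi;\alpha,\rho)\,K(\psi,\psi;\alpha,\rho)}\\
&\le4\sqrt{\epsilon\,K(\psi,\psi;\alpha,\rho)}.
\end{align*}
The last step uses \eqref{eq:leh}. The two choices of $\alpha$ give
\[
y-z\le4\sqrt{\epsilon y}\le\frac y2+8\epsilon,
\qquad
x-y\le4\sqrt{\epsilon x}\le\frac x2+8\epsilon .
\]
Thus $y\le2z+16\epsilon\le24\epsilon$ and $x\le2y+16\epsilon\le64\epsilon$.
\end{proof}

\subsection*{One long branch}

\begin{proof}[Proof of Claim~\ref{cl:one}]
Let $e$ be an internal edge of $T-c$, with subtrees $A,B$ at one end and $Y,Z$ at the other.

\emph{ASTRAL.} First consider a law for which $\{c\}$ is free. Choose $a,b,y,z$ independently and uniformly from $A,B,Y,Z$. Let $v$ equal $y$ or $z$ with probabilities proportional to $|Y|$ and $|Z|$. Let $u$ equal $a$ or $b$ with probabilities proportional to $|A|$ and $|B|$. Then $v$ is uniform on $Y\cup Z$ and independent of $(a,b)$, and similarly for $u$. By Lemma~\ref{lem:ties}(a), the events
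\[
\{\hG\text{ displays }ca|bv\text{ or }cb|av\},
\qquad
\{\hG\text{ displays }cy|zu\text{ or }cz|yu\}
\]
each have probability $2/3$. So both occur with probability at least $1/3$.

Suppose $\hG$ displays $ab|yz$. In its restriction to $\{a,b,y,z,c\}$, the first event puts $c$ on the terminal branch of $a$ or $b$. The second puts $c$ on that of $y$ or $z$. They cannot both occur. Thus $\Prob[ab|yz]\le2/3$, and $e$ is recovered with probability at most $2/3$.

In the mixture of Lemma~\ref{lem:free}, $c$ belongs to $R$ with probability $\delta_c$. Averaging gives the bound $1-\delta_c/3$.

\emph{ASTRID.} Here $\delta_c=1$, so $\{c\}$ is free for $P_{T,\Lambda}$. Let $D=\E\,d_{\hG}$. When an argument of $D$ is a subtree, we average over its coin-flip leaf.

Consider four subtrees $V_1,\dots,V_4$ around an internal edge. In the balanced length, leaves at depths $i$ and $j$ in two different subtrees have weight $2^{-i-j}/2$ if the subtrees are at the same end, and weight $2^{-i-j}/4$ otherwise. So, as in \cite{dg}, the expected score of the resolution $V_1V_2|V_3V_4$ is
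\[
-\tfrac14\big(D(V_1,V_2)+D(V_3,V_4)\big)
\]
plus a term common to all three resolutions.

Let $V$ be the subtree formed by $Y$ and $Z$. Attaching $c$ at the vertex with subtrees $A,B,V$ and using freeness gives
\[
D(c,A)+D(B,V)=D(c,B)+D(A,V)=D(c,V)+D(A,B).
\]
Set $D'(x,x')=D(x,x')-D(c,x)-D(c,x')$. The equations become $D'(B,V)=D'(A,V)=D'(A,B)$. A coin-flip leaf of $V$ lies in each of $Y,Z$ with probability $1/2$, so
\[
D'(A,B)=\tfrac14\big(D'(A,Y)+D'(A,Z)+D'(B,Y)+D'(B,Z)\big).
\]
The other end of $e$ gives the same expression for $D'(Y,Z)$. When the two identities are added, the terms involving $c$ cancel. Hence
\[
\tfrac12\big(d_{\hG}(a,y)+d_{\hG}(a,z)+d_{\hG}(b,y)+d_{\hG}(b,z)\big)-d_{\hG}(a,b)-d_{\hG}(y,z)
\]
has mean zero for independent coin-flip leaves $a,b,y,z$. This quantity equals $2\ell$ if $\hG$ displays $ab|yz$, and $-\ell$ otherwise. That proves the identity in Theorem~\ref{thm:astrid}.

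Finally, $1\le\ell\le n-3$. With $t=\Prob[ab|yz]$, we get $2t\le(n-3)(1-t)$, that is, $t\le(n-3)/(n-1)$.
\end{proof}

\subsection*{Many taxa}

\begin{proof}[Proof of Claim~\ref{cl:many}]
Write $\mu_A$ for the uniform measure on a nonempty set $A$. Let $R$ be as in Lemma~\ref{lem:free} and put $k=|R|$. Then
\begin{equation}\label{eq:inv}
\E\frac1{k+1}=\int_0^1\prod_{x\in X}(1-\delta_xt)\,dt\le\int_0^1e^{-\kappa t}\,dt\le\frac1\kappa .
\end{equation}

\emph{Step 1: one split.}
Let $A|B$ be a split of $T$ whose smaller side has size $s$. Work under $P^R$ for a fixed $R$ with $k\ge2$. Put $\nu=\mu_R$ and $\eta=1/k+1/s$.

For $\alpha,\alpha'\in\{\mu_A,\mu_B\}$, draw $x\sim\alpha$, $y\sim\alpha'$ and $c,c'\sim\nu$ independently. The probability that these four taxa are not distinct is at most
\[
\frac1k+\frac1s+4\min\Big\{\frac1k,\frac1s\Big\}\le3\eta .
\]
Conditionally on $c,c'$ and on distinctness, $K(x,y;c,c')$ has mean $1/3$ by Lemma~\ref{lem:ties}(b). Since $|K-1/3|\le2/3$ pointwise,
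\[
\big|K(\alpha,\alpha';\nu,\nu)-\tfrac13\big|\le2\eta .
\]
Lemma~\ref{lem:comp}(b) gives $\Delta(\mu_A,\mu_B)\le128\eta\le256/(k+1)+128/s$. The last bound is trivially true for $k\le1$ as well. Averaging over $R$ and using \eqref{eq:inv}, we obtain under $P_{T,\Lambda}$
\begin{equation}\label{eq:split}
\Delta(\mu_A,\mu_B)\le\frac{256}\kappa+\frac{128}s .
\end{equation}

\emph{Step 2: part (b).}
The quantity $K_G(\mu_A,\mu_A;\mu_B,\mu_B)-1/3$ is nonnegative for every tree $G$, by Lemma~\ref{lem:comp}(a). It equals $2/3$ if $G$ contains $A|B$. By \eqref{eq:split}, the split is recovered with probability at most $384/\kappa+192/s$.

Now let $s\ge2$ and $k\ge3$. Two taxa $c,c'\in R$ lie on the same side, say $B$. Recovering the split implies displaying $cc'|xy$ for all distinct $x,y\in A$. By Lemma~\ref{lem:ties}(b), this has probability at most $1/3$ under $P^R$. By \eqref{eq:inv}, $\Prob[k\le2]\le3/\kappa$. So the split is recovered with probability at most $1/3+2/\kappa$.

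\emph{Step 3: covering most quartets.}
For part (a), we may assume $\kappa\ge1$. Note that $\kappa\le n$, and put $h=\lceil n/\sqrt\kappa\rceil\le2n/\sqrt\kappa$.

Root $T$ at a leaf. Repeatedly cut a lowest edge that has at least $h$ taxa still attached below it. The set $F_0$ of cut edges has size at most $n/h$, and each resulting component contains at most $2h$ taxa.

Call a vertex a \emph{junction} if each of the three directions from it contains an edge of $F_0$. The junctions are the branching vertices of the subtree spanned by the midpoints of these edges, so there are at most $|F_0|$ of them. Let $F$ consist of $F_0$ and all edges incident to junctions. Then $|F|\le4n/h\le4\sqrt\kappa$.

Call a quartet \emph{covered} if its internal path in $T$ contains an edge of $F$. If three of its four terminal paths contain an edge of $F_0$, then an endpoint of its internal path is a junction, so it is covered. An uncovered quartet thus has two terminal paths and an internal path that all avoid $F_0$. Two of its taxa therefore lie in the same component. Hence the fraction of uncovered quartets is at most
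\begin{equation}\label{eq:unc}
6\cdot\frac{2h}{n-1}\le\frac{30}{\sqrt\kappa}.
\end{equation}

\emph{Step 4: summing over covered quartets.}
For disjoint nonempty $A,B\subset X$, put
\[
W(A,B)=\frac1{n^4}\sum_{a,a'\in A}\ \sum_{b,b'\in B}\Big(K(a,a';b,b')-\frac13\Big)
=\Big(\frac{|A||B|}{n^2}\Big)^2\Delta(\mu_A,\mu_B).
\]
This is always nonnegative. For a split of $T$, the squared factor is at most $\min\{1/16,\,s/(4n)\}$. So \eqref{eq:split} gives $W(A,B)\le16/\kappa+32/n\le48/\kappa$.

Let $\mathcal Q$ be the set of ordered quadruples $(a,a',b,b')$, with repeats allowed, for which some edge of $F$ separates $\{a,a'\}$ from $\{b,b'\}$. The separating edges of $F$ lie in order along a path. Their number minus the number of consecutive pairs among them is $1$. Therefore
\[
\frac1{n^4}\sum_{\mathcal Q}\Big(K-\frac13\Big)
=2\sum_{e\in F}W(A_e,B_e)-\sum_{(e,e')}W(A_{ee'},B_{ee'}).
\]
Here $A_e|B_e$ is the split of $e$. The last sum is over ordered pairs of distinct edges of $F$ with no edge of $F$ between them. The set $A_{ee'}$ is the side of $e$ away from $e'$, and $B_{ee'}$ is the side of $e'$ away from $e$. That sum is nonnegative, so the right side is at most $96|F|/\kappa\le384/\sqrt\kappa$.

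Each covered quartet corresponds to eight quadruples in $\mathcal Q$. Every other quadruple in $\mathcal Q$ has $a=a'$ or $b=b'$, so it has $K=1$ and contributes positively. Thus
\[
\sum_{q\text{ covered}}\Big(\Prob[\hG\text{ agrees with }T\text{ on }q]-\frac13\Big)\le\frac{48n^4}{\sqrt\kappa}.
\]
Dividing by $\binom n4\ge n^4/125$ and using \eqref{eq:unc} proves part (a).
\end{proof}

\subsection*{Extension to the MSC}

\begin{proof}[Proof of Claim~\ref{cl:zone}]
If $\Phi$ is not impartial, there are a nearly binary $U$ and resolutions $T_1,T_2$ such that
\[
\Lambda\longmapsto S_{P_{U,\Lambda}}(T_2)-S_{P_{U,\Lambda}}(T_1)
\]
is not identically zero. This function is continuous for lengths in $[0,\infty]$ and real analytic for lengths in $(0,\infty)$. It is therefore nonzero for almost every positive $\Lambda$. Fix such a $\Lambda$, and label the resolutions so that the difference is positive.

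Give $T_1$ the lengths $\Lambda$ and give its new edge length $\lambda$. As $\lambda\to0$, its alignment law $P$ tends to $P_{U,\Lambda}$. Hence, for all small $\lambda>0$,
\begin{equation}\label{eq:wrong}
S_P(T_2)>S_P(T_1).
\end{equation}
Root this tree inside a terminal branch and use it as a species tree. As all $\theta_e\to0$, the gene tree converges in probability to the species tree, in both topology and lengths. The law of a locus under the MSC then tends to $P$, so \eqref{eq:wrong} persists for small $\theta_e$. By the law of large numbers, $T_2$ outscores the true tree $T_1$ with probability tending to $1$ as $m\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lba}]
By Claims~\ref{cl:one} and~\ref{cl:many}, $\Phi$ is not impartial for ASTRAL. In the preceding proof, choose $\lambda$ and all entries of $\Lambda$ below $\epsilon$. By \eqref{eq:wrong}, there is a quartet on which the topology of $T_2$ is more probable than that of $T_1$.
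\end{proof}

\section{An estimator that makes ASTRAL consistent}

The construction combines Hadamard conjugation \cite{hp} with P\'olya's theorem, whose use for exact simulation follows Mossel and Peres \cite{mp}. The last step is an exchangeability argument of the kind used for weighted quartets in \cite{wastral,caster}.

P\'olya's theorem \cite[Section 2.24]{hlp} states that if a real homogeneous polynomial in $p$ is strictly positive on the probability simplex, then its product with $(\sum_ip_i)^j$ has nonnegative coefficients for all sufficiently large $j$.

\begin{proof}[Proof of Theorem~\ref{thm:pos}]
\emph{Step 1: coordinates.}
Let $p$ be any distribution of a site pattern $\chi\in\{\pm1\}^X$. For $S\subseteq X$ of even size, let $q_S=\E_p\prod_{x\in S}\chi_x$. For each nontrivial split $\sigma=A|B$ of $X$, set
\[
\Theta=\prod_Sq_S,\qquad
u_\sigma=\frac1\Theta\prod_{S:\,|S\cap A|\text{ odd}}q_S^2,
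\]
where the products are over even sets.

On a CFN tree with finite lengths, $q_S$ is the product of $e^{-2\lambda_e}$ over the edges with an odd number of elements of $S$ on each side. Distinct splits define distinct nonzero linear functionals $S\mapsto|S\cap A|\bmod2$ on the $(n-1)$-dimensional binary space of even sets. With $N=2^{n-2}$, each functional equals $1$ on $N$ sets, and any two both equal $1$ on $N/2$ sets. Hence
\begin{equation}\label{eq:had}
\Theta=e^{-2N\sum_e\lambda_e},\qquad u_\sigma=e^{-2N\lambda_\sigma},
\end{equation}
where $\lambda_\sigma=0$ if $\sigma$ is not a split of the tree.

\emph{Step 2: polynomial output probabilities.}
Choose $\epsilon'\in(0,1)$ with $(1-\epsilon')^{n-2}>1-\epsilon$. Put $\eta=\frac12e^{-2N(2n-3)g}$ and
\[
\tau(u)=1-\big(1-\eta^2(1-u)^2\big)^j .
\]
On $[0,1/\eta]$, this polynomial takes values in $[0,1]$ and vanishes only at $u=1$. Take $j$ large enough that $\tau\ge1-\epsilon'$ on $[0,e^{-2Nf}]$.

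For each possibly unresolved tree $J$ on $X$, put
\[
V_J=\prod_{\sigma\in J}\tau(u_\sigma)\prod_{\sigma\notin J}\big(1-\tau(u_\sigma)\big),
\]
where the products are over nontrivial splits. If $\Theta\ge\eta$, every $u_\sigma$ lies in $[0,1/\eta]$, so $V_J\ge0$ and $\sum_JV_J\le1$. Choose an integer $d$ such that every $\Theta^dV_J$ is a polynomial in $p$.

Let $\gamma:[-1,1]\to[0,1]$ be continuous, zero on $[-1,\eta]$ and one on $[2\eta,1]$. The function $\gamma(t)/t^d$, defined as zero at $t=0$, is continuous and nonnegative. It is therefore a uniform limit of polynomials $H$ that are strictly positive on $[-1,1]$.

Let $M$ be the number of binary trees on $X$, and let $\mathrm{ref}_J(T)$ be the probability that uniform refinement of $J$ produces $T$. Define the polynomials
\[
F_T(p)=\frac1M+(1-\epsilon')H(\Theta)\sum_J\Theta^dV_J\Big(\mathrm{ref}_J(T)-\frac1M\Big).
\]
They sum to $1$. As $H$ approaches $\gamma(t)/t^d$, they converge uniformly on the simplex, because the polynomials $\Theta^dV_J$ are bounded there. Each limit equals $1/M$ where $\Theta\le\eta$, and is at least $\epsilon'/M$ elsewhere.

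If $p$ comes from $T$ with lengths in $[f,g]$, then $\Theta\ge2\eta$ and $V_T\ge(1-\epsilon')^{n-3}$. So the limit of $F_T(p)$ is at least $(1-\epsilon')^{n-2}$. Fix $H$ close enough that every $F_T$ is strictly positive on the simplex and $F_T(p)\ge1-\epsilon$ for all such $p$.

\emph{Step 3: the estimator.}
By P\'olya's theorem, for all large $L$ the degree-$L$ homogenization of every $F_T$ has nonnegative coefficients. Divide the coefficient of each monomial equally among the alignments that produce it. This gives
\[
F_T(p)=\sum_{\chi^1,\dots,\chi^L}\Phi(T\mid\chi^1,\dots,\chi^L)\,p(\chi^1)\cdots p(\chi^L)
\]
with $\Phi\ge0$. The homogenizations sum to $(\sum_\chi p(\chi))^L$, so $\sum_T\Phi(T\mid\chi^1,\dots,\chi^L)=1$ for every alignment. Thus $\Phi$ is an estimator that returns $T$ with probability exactly $F_T(p)$. This proves (b).

\emph{Step 4: consistency.}
Let $G$ be a binary gene tree with any finite positive lengths. By \eqref{eq:had}, $V_J$ is the probability of obtaining $J$ when each internal edge $e$ of $G$ is kept independently with probability $\tau(e^{-2N\lambda_e})$ and the others are contracted. A quartet left unresolved is refined uniformly. So, for a quartet $q$, the probability that $\hG$ displays $G|_q$ exceeds the probability of each alternative by
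\[
w_q(G)=(1-\epsilon')H(\Theta)\Theta^d\Big[1-\prod_{e}\big(1-\tau(e^{-2N\lambda_e})\big)\Big]>0,
\]
where the product is over the internal path of $q$ in $G$. This weight depends only on the total length of $G$ and the lengths of the edges on that path.

Now draw $G$ from the MSC. Label $q=\{a,b,y,z\}$ so that the induced rooted species tree is $(((a,b),y),z)$ or $((a,b),(y,z))$. Then
\begin{equation}\label{eq:gap}
\Prob[ab|yz]-\Prob[ay|bz]
=\E\Big[w_q(G)\big(\mathbf 1\{G|_q=ab|yz\}-\mathbf 1\{G|_q=ay|bz\}\big)\Big].
\end{equation}
Consider the lowest population ancestral to $a,b,y$. Let $\mathcal E$ be the event that no two lineages of $q$ have coalesced in the populations descending from it. The complement of $\mathcal E$ has positive probability and forces $G|_q=ab|yz$. It therefore contributes a positive amount to \eqref{eq:gap}.

On $\mathcal E$, exchange the continuations of the lineages carrying $b$ and $y$ where they enter this population. By exchangeability of the coalescent, this preserves the conditional law of $G$. It interchanges $ab|yz$ and $ay|bz$, and it preserves the total length. It also preserves the edge lengths on the internal path of $q$, which lies entirely in this population and its ancestors. Hence it preserves $w_q$, and $\mathcal E$ contributes zero to \eqref{eq:gap}.

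Exchanging $a$ and $y$ handles the other alternative. Every quartet of the species tree is thus strictly the most probable estimated topology. The species tree is the unique maximizer of the expected ASTRAL score, and (a) follows from the law of large numbers.
\end{proof}

\end{document}
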